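# A SHORT PROOF OF THE CERTIFICATE THEOREM FOR THE HOMOGENEOUS MODEL OF MONOTONE MIXED HORIZONTAL LINEAR COMPLEMENTARITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Petra and Potra that a maximal asymptotic solution of their homogeneous model either solves the underlying mixed horizontal linear complementarity problem or certifies its infeasibility. The hypotheses are theirs: the problem is monotone, and the matrix of the free variables has full column rank. Both outcomes arise from one family of contractions, whose fixed point is, along a suitable sequence, a rational function of the parameter. A finite limit gives a solution, and a pole gives a certificate. The proof uses no separation theorem, no elimination of the free variables, and no earlier result on complementarity problems. Under the same hypotheses, we also prove directly that the central path of the model exists, is bounded, and accumulates only at maximal solutions as its parameter tends to zero.

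**Key words.** mixed horizontal LCP, homogeneous model, infeasibility certificate, contraction, central path

**AMS subject classifications.** 90C33, 90C51, 47H09

## 1. Introduction.

Given $A,B\in\mathbb R^{(m+n)\times n}$, $C\in\mathbb R^{(m+n)\times m}$, and $b\in\mathbb R^{m+n}$, the mixed horizontal linear complementarity problem (MLCP) asks for $x,s\in\mathbb R^n$ and $y\in\mathbb R^m$ such that

$$xs=0,\quad Ax+Bs+Cy=b,\quad x,s\ge 0, \tag{1.1}$$

where vectors are multiplied componentwise. The problem is *feasible* if the last two conditions can be met. It is *monotone* if

$$Ax+Bs+Cy=0\quad\text{implies}\quad x^Ts\ge 0. \tag{1.2}$$

The standard form corresponds to $m=0$ and $B=-I$.

A homogeneous model adds to such a problem two nonnegative scalars $\tau$ and $\kappa$, so that $\tau>0$ signals a solution and $\kappa>0$ signals infeasibility. Ye, Todd, and Mizuno [18] based an interior-point method for linear programming on a model of this kind, and Andersen and Ye [1] treated monotone complementarity problems in standard form. Petra and Potra [15] constructed a model that applies to MLCP (1.1) directly and retains its sparsity. Their main result, which we call the *certificate theorem*, consists of Theorems 4.2 and 4.3 of [15] and the discussion following them. For monotone problems in which $C$ has full column rank, it says that exactly one of $\tau$ and $\kappa$ is positive at a maximal asymptotic solution, and that this decides between solvability and infeasibility.

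The proof in [15] obtains the certificate from a separating hyperplane. To convert the hyperplane into a solution of the model, it eliminates the free variables and applies a characterization of monotone matrix pairs due to Sznajder and Gowda [16]. It also relies on a rank result of Bonnans and Gonzaga [3], and it refers to Güler [8] for the fact that all maximal solutions have the same support. The case $\tau=\kappa=0$ is excluded by quoting from [16] that feasible monotone problems are solvable (for the standard form, see [6, Theorem 3.1.2]).

The closest later treatment that we know is that of O'Donoghue [14], for the standard form over a closed convex cone. He extends the operator of [1] to a maximal monotone one and again obtains certificates by separation. In that generality the case $\tau=\kappa=0$ cannot be excluded. Wu, Xiao, and Braatz [17] quote the certificate theorem for the standard form from [1]. Cummins, Santamaria, and O'Donoghue [7] study a different central path for quadratic cone programs, and obtain $\tau+\kappa>0$ in the limit provided that a solution or a certificate exists.

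The purpose of this paper is to prove the entire certificate theorem from the contraction principle and Cramer's rule. After a change of coordinates, the argument has two steps. The first compares the solutions of the model with a cone defined by linear inequalities, which allows solutions to be added. The second constructs a point of this cone with $\tau+\kappa>0$, without knowing beforehand whether (1.1) is feasible. The rank result, the invariance of the support, and the solvability of feasible problems are proved along the way. Separation and the matrix characterization from [16] are not needed.

The individual devices are classical. The coordinates, and the replacement of a monotone problem by linear inequalities, are due to Minty [13]. For the standard form, inequalities of the same kind occur in the proof of [14, Lemma 4.4]. Expressing complementarity through an absolute value is the modulus method of van Bokhoven [4], and Broyden [5] used a related transformation to prove Farkas' lemma. Discounting a piecewise affine nonexpansive map and letting the discount vanish goes back to Blackwell [2] and to Kohlberg's work on invariant half-lines [10]. Our contribution is to combine these ideas and to observe that the residue of the discounted fixed point produces a positive $\kappa$. None of the theorems in these works is invoked.

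Section 2 introduces the coordinates, and Section 3 recalls the model. The certificate theorem is proved in Section 4. Section 5, which is not needed for that proof, recovers the central path theorems of [15] without the theory of interior-point mappings [12, 19] used there. Section 6 contains closing remarks.

We write $[u\,;v]$ for a stacked column vector, $e$ for a vector of ones, $|u|$ for the componentwise absolute value, and $\|\cdot\|$ for the Euclidean norm and the induced matrix norm. For $z=[x\,;s\,;y]$ and $z'=[x'\,;s'\,;y']$ we put

$$q(z)=x^Ts,\qquad \langle z,z'\rangle=x^Ts'+s^Tx',$$

so that $q(z+z')=q(z)+\langle z,z'\rangle+q(z')$ and $\langle z,z\rangle=2q(z)$.

## 2. Equivalence between MLCP and a fixed-point equation.

The standing hypotheses of [15] are in force throughout.

**Assumption 2.1.** *MLCP (1.1) is monotone, and the columns of $C$ are linearly independent.*

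Let $W=[A\ B\ C]$ and $\mathcal A=\{z: Wz=b\}$. No signs are imposed on the points of $\mathcal A$. Monotonicity means that $q\ge0$ on $\operatorname{Ker}W$, and expanding $q(z-z')\geq 0$ gives

$$\langle z,z'\rangle-q(z)\le q(z')\qquad\text{for all } z,z'\in\mathcal A. \tag{2.1}$$

**Lemma 2.2.** *The matrix $W$ has full row rank. There are $N\in\mathbb R^{n\times n}$ and $c\in\mathbb R^n$, with $\|N\|\le1$, such that for all $p,u\in\mathbb R^n$,*

$$[\,p+u\,;\,p-u\,;\,y\,]\in\mathcal A\ \text{ for some } y\quad\Longleftrightarrow\quad u=Np+c.$$

*Proof.* For $z=[p+u\,;p-u\,;y]$ we have

$$Wz=(A+B)p+(A-B)u+Cy,\qquad q(z)=\|p\|^2-\|u\|^2.$$

Hence $Wz=0$ implies $\|u\|\le\|p\|$. If also $p=0$, then $u=0$, so $Cy=0$ and $y=0$. Thus the square matrix $[A-B,\ C]$ is nonsingular, and $W$ is onto. Solving $Wz=b$ for $[u\,;y]$ gives $u=Np+c$, where $N$ does not depend on $b$, and $c$ is linear in $b$. The case $b=0$ shows that $\|Np\|\le\|p\|$ for every $p$. □

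The vectors $p+u$ and $p-u$ are nonnegative and complementary exactly when $p=|u|$. MLCP (1.1) is therefore equivalent to the equation $u=N|u|+c$, whose right-hand side is nonexpansive in $u$.

## 3. The augmented homogeneous model of Petra and Potra.

Let $W^+=W^T(WW^T)^{-1}$ and $\bar b=W^+b\in\mathcal A$. For a point $w=(z,\tau,\kappa)$ with $\tau>0$, define

$$\bar z=P_{\operatorname{Ker}W}\,z+\tau\bar b=z-W^+(Wz-\tau b),\qquad F(w)=\begin{bmatrix}Wz-\tau b\\ q(\bar z)/\tau+\kappa\end{bmatrix}, \tag{3.1}$$

where $P_{\operatorname{Ker}W}$ is the orthogonal projection onto $\operatorname{Ker}W$. The map $F$ is smooth and positively homogeneous on the half-space $\tau>0$. The homogeneous mixed complementarity problem (HMCP) of [15] is

$$xs=0,\quad \tau\kappa=0,\quad F(w)=0,\quad x,s,\tau,\kappa\ge0. \tag{3.2}$$

**Notation and terminology.** We call $w$ *nonnegative* or *positive* if $x,s,\tau,\kappa$ are so, with no restriction on $y$. The *support* of a nonnegative point is the index set of the positive components of $[x\,;s\,;\tau\,;\kappa]$. Since $F$ is undefined at $\tau=0$, solutions are understood asymptotically, as in [15].

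**Definition 3.1.** *A point $w$ is asymptotically feasible if it is the limit of positive points $w^k$ with $F(w^k)\to0$. It is an asymptotic solution if, in addition, $xs=0$ and $\tau\kappa=0$. An asymptotic solution is maximal if no asymptotic solution has a support with more elements.*

In this definition it suffices that the $w^k$ be nonnegative with $\tau^k>0$. Indeed, $F$ is continuous at such points, so each can be made positive while changing $w^k$ and $F(w^k)$ by less than $1/k$.

For $z\in\mathcal A$, write $\Lambda(z)=(z,1,-q(z))$. If $\tau>0$ and $F(w)=[r\,;\gamma]$, then (3.1) says that

$$w=\tau\Lambda(\hat z)+(W^+r,\,0,\,\gamma),\qquad\text{where } \hat z=\bar z/\tau\in\mathcal A. \tag{3.3}$$

## 4. Properties of the solutions of HMCP.

Let $\mathcal K$ be the set of nonnegative points $w=(z,\tau,\kappa)$ satisfying

$$Wz=\tau b,\qquad \langle z,z'\rangle+\kappa\le\tau\,q(z')\quad\text{for all } z'\in\mathcal A. \tag{4.1}$$

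These conditions are linear and homogeneous in $w$, so $\mathcal K$ is closed under addition. The first lemma identifies $\mathcal K$ with the set of asymptotic solutions, up to an increase of $\kappa$.

**Lemma 4.1.**

*(i) If a nonnegative point $w$ is a limit of points $\tau^k\Lambda(z^k)$ with $\tau^k>0$ and $z^k\in\mathcal A$, then $w\in\mathcal K$, $xs=0$, and $\tau\kappa=0$. This applies to every asymptotically feasible point.*

*(ii) If $(z,\tau,\kappa)\in\mathcal K$, then $(z,\tau,\kappa')$ is an asymptotic solution for some $\kappa'\ge\kappa$.*

*Proof.* (i) Each point $\tau^k\Lambda(z^k)$ satisfies (4.1), as one sees on multiplying (2.1) by $\tau^k$. It also satisfies $x^Ts+\tau\kappa=0$. Both properties pass to the limit, where nonnegativity gives $xs=0$ and $\tau\kappa=0$. The last assertion follows from (3.3).

(ii) By (i), only asymptotic feasibility has to be checked. If $\tau>0$, take $z'=z/\tau$ in (4.1) to get $q(z)/\tau+\kappa\le0$. Both terms are nonnegative, so they vanish. Since $\bar z=z$, we have $F(z,\tau,\kappa)=0$, and $\kappa'=\kappa$ will do.

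If $\tau=0$, then $Wz=0$. Taking $z'=\bar b+\lambda z$ in (4.1) gives

$$\langle z,\bar b\rangle+2\lambda q(z)+\kappa\le0\qquad\text{for all }\lambda\in\mathbb R.$$

Hence $q(z)=0$ and $\kappa':=-\langle z,\bar b\rangle\ge\kappa$. At the nonnegative point $(z,t,\kappa')$ with $t>0$ we have $\bar z=z+t\bar b$, and therefore $F(z,t,\kappa')=t\,[-b\,;q(\bar b)]$. This tends to zero with $t$. □

The second lemma is the only existence argument in the proof.

**Lemma 4.2.** *The cone $\mathcal K$ contains a point with $\tau+\kappa>0$.*

*Proof.* For $0<t<1$, the map $u\mapsto(1-t)N|u|+c$ is a contraction of $\mathbb R^n$. Its fixed point $u_t$ satisfies $\|u_t\|\le(1-t)\|u_t\|+\|c\|$, that is,

$$t\|u_t\|\le\|c\|. \tag{4.2}$$

Lemma 2.2, with $p=(1-t)|u_t|$, provides $z_t\in\mathcal A$ with

$$x_t=(1-t)|u_t|+u_t,\qquad s_t=(1-t)|u_t|-u_t,\qquad -q(z_t)=t(2-t)\|u_t\|^2. \tag{4.3}$$

There are finitely many sign patterns. We may therefore let $t\to0$ along a sequence on which $|u_t|=Du_t$ for one diagonal matrix $D$ with diagonal entries $\pm1$. On this sequence $u_t$ agrees with

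$$g(t)=\bigl(I-(1-t)ND\bigr)^{-1}c,$$

where the inverse exists because $\|ND\|\le1$. By Cramer's rule the entries of $g$ are rational functions, and by (4.2) they have at most a simple pole at $0$.

If there is no pole, then $u_t$ converges to some $u$. By (4.3), $\Lambda(z_t)$ converges to a point with

$$x=|u|+u,\qquad s=|u|-u,\qquad \tau=1,\qquad\kappa=0.$$

If there is a pole, then $tu_t$ converges to some $d\ne0$. By (4.3), $t\Lambda(z_t)$ converges to a point with

$$x=|d|+d,\qquad s=|d|-d,\qquad \tau=0,\qquad\kappa=2\|d\|^2>0.$$

In both cases the $y$-components converge as well, because $Cy=\tau b-Ax-Bs$ along the sequence and $C$ has full column rank. The limit is nonnegative, so it lies in $\mathcal K$ by Lemma 4.1(i). □

We can now prove the certificate theorem.

**Theorem 4.3** (Petra and Potra [15]). *Under Assumption 2.1, HMCP (3.2) has asymptotically feasible points, and all of them are asymptotic solutions. Every maximal asymptotic solution $w^*=(z^*,\tau^*,\kappa^*)$ has the following properties.*

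*(i) Its support contains that of every asymptotic solution, and exactly one of $\tau^*$ and $\kappa^*$ is positive.*

*(ii) $\tau^*>0$ if and only if MLCP (1.1) is solvable, and then $z^*/\tau^*$ solves it.*

*(iii) $\kappa^*>0$ if and only if MLCP (1.1) is infeasible.*

*Proof.* The first sentence follows from Lemma 4.1, since $0\in\mathcal K$. The same lemma gives $w^*\in\mathcal K$.

Let $w\in\mathcal K$. Then $w^*+w\in\mathcal K$, so Lemma 4.1(ii) yields an asymptotic solution whose support contains the supports of both $w^*$ and $w$. By maximality, the support of $w^*$ contains that of $w$. This holds for every asymptotic solution $w$, and also for the point of Lemma 4.2. Hence $\tau^*+\kappa^*>0$. Since $\tau^*\kappa^*=0$, (i) follows.

If $\tau^*>0$, then $z^*/\tau^*\in\mathcal A$, and its $x$- and $s$-parts are nonnegative and complementary, so it solves (1.1). If $\kappa^*>0$, then $\tau^*=0$, and (4.1) reads

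$$(x^*)^Ts'+(s^*)^Tx'\le-\kappa^*<0\qquad\text{for all } z'\in\mathcal A.$$

Thus no point of $\mathcal A$ has $x',s'\ge0$, and (1.1) is infeasible. One of the two cases occurs, and their conclusions exclude each other. This proves both equivalences. □

In particular, under Assumption 2.1 a feasible MLCP is solvable.

Both cases of Lemma 4.2 can be seen for $n=1$, $m=0$, and the equation $s=b$, where $N=1$ and $c=-b$. For $b=1$ the fixed point is $u_t=-1/(2-t)$, whose limit gives the solution $(x,s)=(0,1)$. For $b=-1$ it is $u_t=1/t$, whose residue gives the certificate $(x,s,\tau,\kappa)=(2,0,0,2)$.

## 5. Existence and limiting behavior of the central path for HMCP.

Relations (3.3) and (4.1) also lead to a direct proof of Theorems 6.1 and 6.2 of [15]. We use the logarithmic barrier familiar from the standard form [11], and the maximality argument of Güler and Ye [9]. Put

$$\xi=[x\,;\tau],\qquad \sigma=[s\,;\kappa],\qquad H(w)=[\,\xi\sigma\,;F(w)\,].$$

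The map $H$ takes the open set of positive points of $\mathbb R^{2n+m+2}$ into $\mathbb R^{2n+m+2}$. Let $w^0$ be the point with $\xi=\sigma=e$ and $y=0$, and let $F(w^0)=[r^0\,;\gamma^0]$.

**Lemma 5.1.** *Let $w$ and $w'$ be positive.*

*(i) If $F(w)=F(w')$, then $(\xi-\xi')^T(\sigma-\sigma')\ge0$.*

*(ii) The Jacobian of $H$ at $w$ is nonsingular.*

*Proof.* (i) By (3.3), $w-w'=\tau\Lambda(\hat z)-\tau'\Lambda(\hat z')$. Therefore

$$(\xi-\xi')^T(\sigma-\sigma')=q(\tau\hat z-\tau'\hat z')-(\tau-\tau')\bigl(\tau q(\hat z)-\tau'q(\hat z')\bigr)=\tau\tau'\,q(\hat z-\hat z')\ge0.$$

(ii) Let $\dot w$ be in the kernel of the Jacobian, and let $v\in\operatorname{Ker}W$ be the derivative of $\hat z$ in the direction $\dot w$. The derivatives of $r$ and $\gamma$ in this direction vanish, so differentiating (3.3) gives

$$\dot z=\dot\tau\hat z+\tau v,\qquad \dot\kappa=-\dot\tau q(\hat z)-\tau\langle\hat z,v\rangle.$$

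Hence $\dot\xi^T\dot\sigma=q(\dot z)+\dot\tau\dot\kappa=\tau^2q(v)\ge0$. On the other hand, $\sigma\dot\xi+\xi\dot\sigma=0$ gives $\dot\xi^T\dot\sigma=-\sum_i\sigma_i\dot\xi_i^2/\xi_i$. Thus $\dot\xi=\dot\sigma=0$. Finally, $W\dot z=\dot\tau b$ reduces to $C\dot y=0$, so $\dot y=0$. □

**Theorem 5.2** (Petra and Potra [15]). *Let Assumption 2.1 hold.*

*(i) For each $t\in(0,1]$ there is a unique positive point $w(t)$ with $H(w(t))=tH(w^0)$. The path $t\mapsto w(t)$ is smooth and bounded.*

*(ii) Every accumulation point of $w(t)$ as $t\to0$ is an asymptotic solution whose support contains that of every asymptotic solution. In particular, it is maximal.*

*Proof.* (i) Fix $t$, and let $\mathcal M_t$ be the set of positive points with $F(w)=tF(w^0)$. By homogeneity it contains $tw^0$. Applying Lemma 5.1(i) to $w\in\mathcal M_t$ and $tw^0$, we obtain

$$e^T(\xi+\sigma)\le\xi^T\sigma/t+(n+1)t. \tag{5.1}$$

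Consider on $\mathcal M_t$ the function

$$\Phi(w)=\sum_{i=1}^{n+1}\bigl(\xi_i\sigma_i-t\log(\xi_i\sigma_i)\bigr).$$

On a sublevel set of $\Phi$, all products $\xi_i\sigma_i$ stay in a compact subinterval of $(0,\infty)$. By (5.1) the components of $\xi$ and $\sigma$ are then bounded above, and hence also bounded away from zero. The equation

$$Cy=tr^0+\tau b-Ax-Bs \tag{5.2}$$

determines and bounds $y$. The sublevel sets are therefore compact, and $\Phi$ attains its minimum on $\mathcal M_t$.

By Lemma 5.1(ii), $H$ is a local diffeomorphism at a minimizer. The products $\xi_i\sigma_i$ can thus be varied independently while $F$ is held fixed. Each of them must be a critical point of $\rho\mapsto\rho-t\log\rho$, so $\xi\sigma=te$. This proves existence.

If $w$ and $w'$ are two positive solutions of $H=tH(w^0)$, then

$$0\le(\xi-\xi')^T(\sigma-\sigma')=-t\sum_i\frac{(\xi_i-\xi_i')^2}{\xi_i\xi_i'}.$$

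Hence $\xi=\xi'$ and $\sigma=\sigma'$, and $y=y'$ by (5.2). Uniqueness and the inverse function theorem give smoothness in $t$. Along the path, (5.1) yields $e^T(\xi+\sigma)\le2(n+1)$, and (5.2) bounds $y$.

(ii) Since $H(w(t))\to0$, every accumulation point is an asymptotic solution. Let $w^*$ be any asymptotic solution, so that $w^*\in\mathcal K$. At $w=w(t)$, relation (3.3) gives

$$\tau\hat z=z-tW^+r^0,\qquad \tau q(\hat z)=t\gamma^0-\kappa.$$

Write the inequality (4.1) for $w^*$ with $z'=\hat z$, multiply it by $\tau$, and substitute these expressions. The result is

$$(\xi^*)^T\sigma(t)+(\sigma^*)^T\xi(t)\le tM,\qquad M=\langle z^*,W^+r^0\rangle+\tau^*\gamma^0.$$

All terms on the left are nonnegative, and $t=\xi_i(t)\sigma_i(t)$ for every $i$. Hence $\xi_i^*\le M\xi_i(t)$ and $\sigma_i^*\le M\sigma_i(t)$. Since $M$ does not depend on $t$, these inequalities persist at every accumulation point, which proves the inclusion of supports. □

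## 6. Concluding remarks.

For monotone problems in which $C$ has full column rank, the certificate theorem comes down to the fact that a rational function has either a finite limit or a pole at the origin. Monotonicity enters twice: it makes the map $u\mapsto N|u|+c$ nonexpansive, so that a pole must be simple, and it supplies the inequalities (4.1). The polyhedral nature of the orthant is used in Lemma 4.2, through the finiteness of the set of sign patterns. That step does not carry over to general cones, where weak infeasibility can force $\tau=\kappa=0$ [14]. The contractions serve only as a means of proof, and we make no claim about the convergence or complexity of the numerical method of [15].

## REFERENCES

[1] E. D. Andersen and Y. Ye, *On a homogeneous algorithm for the monotone complementarity problem*, Mathematical Programming, 84 (1999), pp. 375–399.

[2] D. Blackwell, *Discrete dynamic programming*, Annals of Mathematical Statistics, 33 (1962), pp. 719–726.

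[3] J. F. Bonnans and C. C. Gonzaga, *Convergence of interior point algorithms for the monotone linear complementarity problem*, Mathematics of Operations Research, 21 (1996), pp. 1–25.

[4] W. M. G. van Bokhoven, *Piecewise-Linear Modelling and Analysis*, PhD thesis, Eindhoven University of Technology, 1981.

[5] C. G. Broyden, *A simple algebraic proof of Farkas's lemma and related theorems*, Optimization Methods and Software, 8 (1998), pp. 185–199.

[6] R. W. Cottle, J.-S. Pang, and R. E. Stone, *The Linear Complementarity Problem*, Academic Press, Boston, 1992.

[7] M. Cummins, M. Santamaria, and B. O'Donoghue, *Strongly monotone central path equations for quadratic cone programs*, arXiv:2611.18403, 2026.

[8] O. Güler, *Generalized linear complementarity problems*, Mathematics of Operations Research, 20 (1995), pp. 441–448.

[9] O. Güler and Y. Ye, *Convergence behavior of interior-point algorithms*, Mathematical Programming, 60 (1993), pp. 215–228.

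[10] E. Kohlberg, *Invariant half-lines of nonexpansive piecewise-linear transformations*, Mathematics of Operations Research, 5 (1980), pp. 366–372.

[11] M. Kojima, N. Megiddo, T. Noma, and A. Yoshise, *A Unified Approach to Interior Point Algorithms for Linear Complementarity Problems*, Lecture Notes in Computer Science 538, Springer, Berlin, 1991.

[12] R. D. C. Monteiro and J.-S. Pang, *Properties of an interior-point mapping for mixed complementarity problems*, Mathematics of Operations Research, 21 (1996), pp. 629–654.

[13] G. J. Minty, *Monotone (nonlinear) operators in Hilbert space*, Duke Mathematical Journal, 29 (1962), pp. 341–346.

[14] B. O'Donoghue, *Operator splitting for a homogeneous embedding of the linear complementarity problem*, SIAM Journal on Optimization, 31 (2021), pp. 1999–2023; arXiv:2004.02177.

[15] C. G. Petra and F. A. Potra, *A homogeneous model for monotone mixed horizontal linear complementarity problems*, Computational Optimization and Applications, 72 (2019), pp. 241–267. Theorem numbers and descriptions of proofs refer to Preprint ANL/MCS-P5404-0915, Argonne National Laboratory.

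[16] R. Sznajder and M. S. Gowda, *Generalizations of $P_0$- and $P$-properties; extended vertical and horizontal linear complementarity problems*, Linear Algebra and its Applications, 223–224 (1995), pp. 695–715.

[17] L. Wu, W. Xiao, and R. D. Braatz, *EIQP: Execution-time-certified and infeasibility-detecting QP solver*, arXiv:2502.07738, 2025.

[18] Y. Ye, M. J. Todd, and S. Mizuno, *An $O(\sqrt nL)$-iteration homogeneous and self-dual linear programming algorithm*, Mathematics of Operations Research, 19 (1994), pp. 53–67.

[19] A. Yoshise, *Interior point trajectories and a homogeneous model for nonlinear complementarity problems over symmetric cones*, SIAM Journal on Optimization, 17 (2006), pp. 1129–1153.
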